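# A short proof of the Qian–Murphy performance guarantees for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Murphy bounded the loss in mean response of a treatment rule estimated by $l_1$-penalized least squares. One of their bounds concerns the whole conditional mean, and a second concerns only the treatment effect. We derive both from one inequality, whose proof shows that the population gradient at the estimator has the signs prescribed by the empirical first order condition. Under the original assumptions, the constants 3 and 5 in the two bounds become 1, and the minimum over a restricted parameter set becomes a minimum over all parameters. The argument also covers approximate sparsity and singular designs.

## 1. Introduction

Patients with the same diagnosis often benefit from different treatments, so it is natural to use trial data to match treatments to patient characteristics. Qian and Murphy [7] studied a two-step method. It fits the conditional mean response by $l_1$-penalized least squares ($l_1$-PLS), and then recommends the treatment with the largest fitted mean. Their main result [7, Theorem 4.1] is a finite sample bound on the mean response lost by this rule, valid under misspecification. A companion result [7, Theorem 4.2] gives a bound involving only the treatment effect part of the model.

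The original proof rests on five lemmas, proved in [8]. The first bounds the estimation error through a supremum over three auxiliary parameter sets, followed by an argument by contradiction. The second repeats the analysis for the treatment coefficients, with additional empirical cross terms. The other three are concentration bounds.

We use one rough estimate of the $l_1$ error, and only to show that the empirical and population gradients are close at the estimator. The rest of the proof takes place in the population, where the estimator can be compared with any vector, including one that depends on the data. The treatment effect bound follows by choosing a vector that shares the fitted main effects, so it needs no analysis of its own. The only outside probabilistic tool is Bernstein's inequality.

Section 2 sets up the problem, and Section 3 recalls the link between mean response and prediction error. Section 4 states the guarantees and relates the argument to earlier work. Section 5 is a brief discussion. All proofs, and the extension to approximate sparsity, are in the Appendix.

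## 2. Treatment rules and their Value

A subject has pretreatment variables $X$, a treatment $A$ in a finite set $\mathcal A$, and a response $R$, with larger responses preferred. Treatment is randomized with probabilities $p(a|X)$. Put
$$Q_0(X,A)=E(R|X,A),\qquad T_0=Q_0-E(Q_0|X).$$
An individualized treatment rule is a map $d$ from pretreatment variables to $\mathcal A$. Its Value is $V(d)=E[Q_0(X,d(X))]$. The Value is maximized by any rule $d_0$ with $d_0(X)\in\arg\max_aQ_0(X,a)$.

For a square integrable function $Q(X,A)$, the prediction error is $L(Q)=E(R-Q)^2$, and the treatment effect term is $T=Q-E(Q|X)$.

## 3. From prediction error to Value

Suppose that, for some $S,C>0$ and $\alpha\ge0$, we have $p(a|x)\ge S^{-1}$ for all $(x,a)$, and
$$P\Big(\max_aT_0(X,a)-\max_{a\notin\arg\max T_0(X,\cdot)}T_0(X,a)\le\epsilon\Big)\le C\epsilon^\alpha\quad\text{for all }\epsilon>0.\tag{3.1}$$
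A maximum over the empty set is $-\infty$. Write
$$\nu=\frac{1+\alpha}{2+\alpha},\qquad C'=(2^{2+3\alpha}S^{1+\alpha}C)^{1/(2+\alpha)}.$$

**Theorem 3.1** (Qian and Murphy). *Under these conditions, if $d(X)\in\arg\max_aQ(X,a)$ a.s., then*
$$V(d_0)-V(d)\le C'[E(T-T_0)^2]^\nu\le C'[L(Q)-L(Q_0)]^\nu.$$

The prediction error bound with $\alpha=0$ goes back to Murphy [6]. Appendix A.1 gives the usual margin argument for completeness, with no claim of novelty.

## 4. The $l_1$-penalized least squares rule

We observe $n\ge2$ independent copies of $(X,A,R)$, with empirical expectation $E_n$. Let $\Phi=(\phi_1,\dots,\phi_J)$ be a row vector of functions of $(X,A)$. Put $\sigma_j=(E\phi_j^2)^{1/2}>0$ and $\hat\sigma_j=(E_n\phi_j^2)^{1/2}$. The estimator and its rule are any choices of
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^J}\Big\{E_n(R-\Phi\theta)^2+\lambda\sum_j\hat\sigma_j|\theta_j|\Big\},\qquad \hat d(X)\in\arg\max_a\Phi(X,a)\hat\theta.\tag{4.1}$$

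### 4.1. Guarantees for the Value

Let $\theta^*$ minimize $L(\Phi\theta)$, let $\|\theta\|_0$ count the nonzero entries of $\theta$, and put $\tau=\sqrt{\log(Jn)/n}$. The following are the assumptions of [7, Theorem 4.1].

1. The error $\varepsilon=R-Q_0(X,A)$ is independent of $(X,A)$. For some $c,\sigma>0$, it satisfies $E|\varepsilon|^l\le l!\,c^{l-2}\sigma^2/2$ for all integers $l\ge2$.
2. For some $U,\eta>0$, $\max_j\|\phi_j\|_\infty/\sigma_j\le U$ and $\|Q_0-\Phi\theta^*\|_\infty\le\eta$.
3. The matrix with entries $E(\phi_j\phi_k)/(\sigma_j\sigma_k)$ has smallest eigenvalue $\beta>0$.
4. We have $\lambda\ge82\max\{c,\sigma,\eta\}\tau$ and $n\ge24U^2\log(Jn)$, and the following set is nonempty:
$$\Theta_n=\Big\{\theta:\ \|\Phi(\theta-\theta^*)\|_\infty\le\eta,\ \ \max_j\frac{|E[\phi_j\Phi(\theta-\theta^*)]|}{\sigma_j}\le11\eta\tau,\ \ \|\theta\|_0\le\frac{\beta}{489U\tau}\Big\}.$$

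**Theorem 4.1.** *Under the conditions of Section 3 and assumptions 1–4, with probability at least $1-1/n$,*
$$V(d_0)-V(\hat d)\le C'\Big[\min_{\theta\in\mathbb R^J}\Big(L(\Phi\theta)-L(Q_0)+\frac{\|\theta\|_0\lambda^2}{\beta}\Big)\Big]^\nu.$$

For the second guarantee, split the basis as $\Phi=(\Phi^{(1)}(X),\Phi^{(2)}(X,A))$, and split $\theta=(\theta^{(1)},\theta^{(2)})$ accordingly.

**Theorem 4.2.** *If in addition $E(\Phi^{(2)}|X)=0$ a.s., then on the same event*
$$V(d_0)-V(\hat d)\le C'\Big[\min_{\theta\in\mathbb R^J}\Big(E(\Phi^{(2)}\theta^{(2)}-T_0)^2+\frac{\|\theta^{(2)}\|_0\lambda^2}{\beta}\Big)\Big]^\nu.$$

Theorem 4.1 is Theorem 3.1 combined with (4.3) below. Theorem 4.2 uses (4.4) instead, since the treatment effect term of $\Phi\hat\theta$ is then $\Phi^{(2)}\hat\theta^{(2)}$.

**Remarks.**

(1) In [7, Theorems 4.1 and 4.2], the minima are over $\Theta_n$, and the last terms carry factors 3 and 5, respectively. The statements above therefore imply the original ones.

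(2) The proof uses a single element of $\Theta_n$, and it does not matter which one.

### 4.2. A bound for the prediction error

Define
$$N(\theta)=\#\{j:\ \theta_j\ne0\text{ and }\theta_j\ne\hat\theta_j\}.$$

**Theorem 4.3.** *Under assumptions 1–4, with probability at least $1-1/n$,*
$$L(\Phi\hat\theta)\le L(\Phi\theta)+N(\theta)\lambda^2/\beta\quad\text{simultaneously for all }\theta\in\mathbb R^J.\tag{4.2}$$
*On this event, every $\theta$ satisfies*
$$L(\Phi\hat\theta)\le L(\Phi\theta)+\|\theta\|_0\lambda^2/\beta\tag{4.3}$$
*and, if $E(\Phi^{(2)}|X)=0$ a.s.,*
$$E(\Phi^{(2)}\hat\theta^{(2)}-T_0)^2\le E(\Phi^{(2)}\theta^{(2)}-T_0)^2+\|\theta^{(2)}\|_0\lambda^2/\beta.\tag{4.4}$$

The proof is in Appendix A.2.

**Remarks.**

(1) Several ingredients are known. The rough $l_1$ estimate is the standard cone argument [1, 3]. Combining a first order condition with an exact quadratic expansion to obtain leading constant one is due to Koltchinskii, Lounici and Tsybakov [5]. The closest precedent for our Lemma 2 is van de Geer and Bühlmann [10, Section 11.2]. In studying variable selection, they replace the empirical Gram matrix by an approximating matrix in the first order condition.

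(2) Van de Geer [9, Theorem 7.1] and Elsener and van de Geer [4, Theorem 2.1] give a general route to bounds of the form (4.3). It requires an empirical process condition relative to the chosen comparator. Applied to a fixed sparse comparator, it does not give (4.4), because the bound also counts the nonzero main effects. Here one statement about the gradient, which mentions no comparator, yields (4.2) and hence both bounds.

## 5. Discussion

The data enter the last step of the proof only through two facts. Each coordinate of the negative population gradient at $\hat\theta$ is at most $2\lambda$ in absolute value, and its product with $\hat\theta_j$ is nonnegative. These are coordinatewise facts, so they apply to any block of coefficients. Orthogonality of main effects and treatment effects is used only in the population, where it is exact. This is why the cross term estimates and the second cone argument of [8] are not needed.

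## Appendix

### A.1. Proof of Theorem 3.1

Put $f=T-T_0$, $e=Ef^2$ and $G=T_0(X,d_0(X))-T_0(X,d(X))$. Then $V(d_0)-V(d)=EG$. Since $d$ maximizes $T$,
$$0\le G\le f(X,d(X))-f(X,d_0(X)).$$
The two treatments differ when $G>0$, so $G^2\le2\sum_af(X,a)^2\le2S\,E(f^2|X)$.

For every $\epsilon>0$ we have $G\le G^2/\epsilon+(\epsilon/4)1_{0<G\le\epsilon}$. The event $\{0<G\le\epsilon\}$ is contained in the event in (3.1). Hence
$$EG\le2Se/\epsilon+C\epsilon^{1+\alpha}/4.$$
If $e=0$, let $\epsilon\downarrow0$. Otherwise take $\epsilon^{2+\alpha}=8Se/C$, which gives
$$EG\le(2^{1+2\alpha}S^{1+\alpha}C)^{1/(2+\alpha)}e^\nu\le C'e^\nu.$$
Finally, $e=E\operatorname{var}(Q-Q_0|X)\le E(Q-Q_0)^2=L(Q)-L(Q_0)$. ∎

### A.2. Proof of Theorem 4.3

Replacing $\phi_j$ by $\phi_j/\sigma_j$ and $\theta_j$ by $\sigma_j\theta_j$, we assume from now on that every $\sigma_j=1$. Define
$$\Sigma=E\Phi^T\Phi,\qquad g(\theta)=2E[\Phi^T(R-\Phi\theta)]=-\nabla_\theta L(\Phi\theta).$$
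Let $\Sigma_n$ and $g_n$ be their empirical versions, and put $\delta=\max_{j,k}|(\Sigma_n-\Sigma)_{jk}|$. The first order condition for (4.1) provides a vector $z$ with
$$g_{n,j}(\hat\theta)=\lambda\hat\sigma_jz_j,\qquad|z_j|\le1,\qquad z_j\hat\theta_j=|\hat\theta_j|.\tag{A.1}$$
Write
$$D(\theta)=\sum_j\min\{|\theta_j|,\,|\theta_j-\hat\theta_j|\}.$$
For a fixed nonrandom vector $\theta^\circ$, put
$$h=\hat\theta-\theta^\circ,\qquad\xi=\|g_n(\theta^\circ)-g(\theta^\circ)\|_\infty+\lambda\max_j|\hat\sigma_j-1|.$$

We use three lemmas, proved in Appendix A.3. The first two are deterministic and do not require assumptions 1–4. The parameter $r$ in Lemma 2 is zero until Appendix A.4.

**Lemma 1.** *If $0\le b\le1$ and $\|w-\lambda z\|_\infty\le(1-b)\lambda$, then for every $\theta$,*
$$w^T(\theta-\hat\theta)+b\lambda\|\theta-\hat\theta\|_1\le2\lambda D(\theta).$$

**Lemma 2.** *Let $0<b\le1$ and $u\ge D(\theta^\circ)$. If*
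$$\|g(\theta^\circ)\|_\infty+\xi\le(1-b)\lambda,\tag{A.2}$$
*then $\|h\|_1\le2u/b$. If also, for some $\beta>0$ and $s,r\ge0$,*
$$\beta u^2\le s\,h^T\Sigma h+2rs\lambda u\qquad\text{and}\qquad8(1+r)s\delta\le b^2\beta,\tag{A.3}$$
*then $\|g(\hat\theta)-\lambda z\|_\infty\le\lambda$, and for every $\theta$,*
$$L(\Phi\hat\theta)-L(\Phi\theta)\le2\lambda D(\theta)-E[\Phi(\theta-\hat\theta)]^2.\tag{A.4}$$

**Lemma 3.** *Suppose assumption 1 holds, $\max_j\|\phi_j\|_\infty\le U$, and $\|Q_0-\Phi\theta^\circ\|_\infty\le H$. For $x,y>0$, with probability at least $1-2Je^{-x}-J(J+1)e^{-y}$,*
$$\|g_n(\theta^\circ)-g(\theta^\circ)\|_\infty\le4\max\{\sigma,H\}\sqrt{\frac{2x}n}+4U\max\{c,H/3\}\frac xn$$
*and*
$$\delta\le U\sqrt{\frac{2y}n}+\frac{U^2y}{3n}.$$

**Proof of the theorem.** Fix $\theta^\circ\in\Theta_n$, and put $s=\|\theta^\circ\|_0$ and $m=\max\{c,\sigma,\eta\}$. Apply Lemma 3 with $H=2\eta$ and $x=y=2\log(Jn)$. Since $U\ge1$, we have $n\ge24\log2>4$. The exceptional probability is therefore at most $4/n^2\le1/n$.

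Outside the exceptional event, $g(\theta^*)=0$ and $U\tau\le24^{-1/2}$ give
$$\|g(\theta^\circ)\|_\infty+\|g_n(\theta^\circ)-g(\theta^\circ)\|_\infty\le(22+16+8U\tau)m\tau\le\lambda/2$$
and
$$\delta\le2U\tau+\tfrac23U^2\tau^2\le\min\{7/16,\ 3U\tau\}.$$
As $|\hat\sigma_j^2-1|\le\delta\le7/16$, we have $|\hat\sigma_j-1|\le1/4$. Thus (A.2) holds with $b=1/4$. Also $8s\delta\le24\beta/489\le b^2\beta$.

The sum defining $D(\theta)$ has $N(\theta)$ nonzero terms. By Cauchy–Schwarz and assumption 3,
$$\beta D(\theta)^2\le N(\theta)\,E[\Phi(\theta-\hat\theta)]^2\quad\text{for every }\theta.\tag{A.5}$$
Since $N(\theta^\circ)\le s$, condition (A.3) holds with $u=D(\theta^\circ)$ and $r=0$. Writing $v^2=E[\Phi(\theta-\hat\theta)]^2$ with $v\ge0$, we obtain from (A.4) and (A.5)
$$L(\Phi\hat\theta)-L(\Phi\theta)\le2\lambda v\sqrt{N(\theta)/\beta}-v^2\le N(\theta)\lambda^2/\beta.$$
This is (4.2), and (4.3) follows from $N(\theta)\le\|\theta\|_0$.

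If $E(\Phi^{(2)}|X)=0$, then
$$L(\Phi\theta)-L(Q_0)=E[\Phi^{(1)}\theta^{(1)}-E(Q_0|X)]^2+E[\Phi^{(2)}\theta^{(2)}-T_0]^2.\tag{A.6}$$
Apply (4.2) to $(\hat\theta^{(1)},\theta^{(2)})$, for which $N\le\|\theta^{(2)}\|_0$. The main effect terms cancel, leaving (4.4). ∎

### A.3. Proofs of Lemmas 1–3

**Proof of Lemma 1.** By (A.1), $z_j(\theta_j-\hat\theta_j)\le|\theta_j|-|\hat\theta_j|$. Coordinate $j$ therefore contributes at most
$$\lambda\big(|\theta_j|-|\hat\theta_j|+|\theta_j-\hat\theta_j|\big)$$
to the left side. By the triangle inequality, this is at most $2\lambda|\theta_j|$ and at most $2\lambda|\theta_j-\hat\theta_j|$. ∎

**Proof of Lemma 2.** Let $w=g_n(\hat\theta)-g_n(\theta^\circ)=-2\Sigma_nh$. By (A.1) and (A.2), $\|w-\lambda z\|_\infty\le(1-b)\lambda$. Lemma 1 at $\theta^\circ$ gives
$$2h^T\Sigma_nh+b\lambda\|h\|_1\le2\lambda u.$$
Both terms on the left are nonnegative, so $\|h\|_1\le2u/b$ and
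$$h^T\Sigma h\le h^T\Sigma_nh+\delta\|h\|_1^2\le\lambda u+4\delta u^2/b^2.$$
Under (A.3), it follows that
$$\beta u^2\le(1+2r)s\lambda u+\frac{\beta u^2}{2(1+r)},\qquad\text{and so}\qquad u\le\frac{2(1+r)s\lambda}{\beta}.$$
Hence $2\delta\|h\|_1\le4\delta u/b\le b\lambda$. Now
$$g(\hat\theta)-g_n(\hat\theta)=g(\theta^\circ)-g_n(\theta^\circ)+2(\Sigma_n-\Sigma)h,$$
so (A.1) and (A.2) give $\|g(\hat\theta)-\lambda z\|_\infty\le\xi+b\lambda\le\lambda$.

Finally, since $L$ is quadratic,
$$L(\Phi\hat\theta)-L(\Phi\theta)=g(\hat\theta)^T(\theta-\hat\theta)-E[\Phi(\theta-\hat\theta)]^2.$$
Lemma 1 with $w=g(\hat\theta)$ and $b=0$ gives (A.4). ∎

**Proof of Lemma 3.** We use Bernstein's inequality in the following form [2, Theorem 2.10]. If $E|Z|^l\le l!\,v^2K^{l-2}/2$ for all integers $l\ge2$, then
$$|(E_n-E)Z|\le v\sqrt{2x/n}+Kx/n$$
with probability at least $1-2e^{-x}$.

Note that $l!/2\ge3^{l-2}$. For the $J$ variables $Z=\phi_j(R-\Phi\theta^\circ)$, independence gives
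$$E|Z|^l\le U^{l-2}2^{l-1}(E|\varepsilon|^l+H^l).$$
We may thus take $v=2\max\{\sigma,H\}$ and $K=2U\max\{c,H/3\}$. For the $J(J+1)/2$ variables $Z=\phi_j\phi_k$, we have $E|Z|^l\le U^{2l-2}$, so we may take $v=U$ and $K=U^2/3$, with $y$ in place of $x$. A union bound finishes the proof. ∎

### A.4. Approximate sparsity and singular designs

The same lemmas cover the more general setting of [7, Appendix A.2]. We keep the normalization $\sigma_j=1$. Since $n$ is fixed, every quantity may depend on $n$.

Fix $H,t,\beta>0$, $0\le\gamma<1/2$ and $\rho\ge0$ with $\rho\beta\le1$. Put
$$\kappa=1-2\gamma,\quad W=27U^2-10\gamma-22,\quad x=\log(6J)+t,\quad y=\log(3J(J+1))+t.$$
For a vector $\theta$, let $M$ be a smallest index set with $\|\theta_{M^c}\|_1\le\rho|M|\lambda$, and put $s=|M|$. Define $M_2$ and $s_2$ in the same way from $\theta^{(2)}$. Let $\mathcal C(\theta)$ be the set of $\tilde\theta$ satisfying
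$$\|\tilde\theta_{M^c}\|_1\le\frac{2\gamma+5}{\kappa}\Big(\|(\tilde\theta-\theta)_M\|_1+\rho s\lambda\Big).$$

Let $\Theta$ be any nonempty, nonrandom set whose elements $\theta$ satisfy the following conditions.

- **(a)** $\|Q_0-\Phi\theta\|_\infty\le H$ and $\|g(\theta)\|_\infty\le2\gamma\lambda$.
- **(b)** $\displaystyle s\le\frac{\kappa^2\beta}{120}\Big(\sqrt{\frac19+\frac n{2U^2y}}-\frac13\Big)$.
- **(c)** If $\theta\ne0$, then for all $\tilde\theta\in\mathcal C(\theta)$,
$$s\,E[\Phi(\tilde\theta-\theta)]^2\ge\beta\big(\|(\tilde\theta-\theta)_M\|_1^2-\rho^2s^2\lambda^2\big).$$

For the treatment effect bound, we also require the following.

- **(d)** If $\theta\ne0$, then for all $\tilde\theta\in\mathcal C(\theta)$,
$$s_2\,E[\Phi^{(2)}(\tilde\theta^{(2)}-\theta^{(2)})]^2\ge\beta\big(\|(\tilde\theta-\theta)_{M_2}\|_1^2-\rho^2s_2^2\lambda^2\big).$$

**Theorem A.1.** *Suppose assumption 1 holds, $\max_j\|\phi_j\|_\infty\le U$, $\log(2J)\le2\kappa^2n/W$, and*
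$$\kappa\lambda\ge12\max\{\sigma,H\}\sqrt{2x/n}+8U\max\{3c,2H\}x/n.$$
*Under (a)–(c), with probability at least $1-e^{-t}-\exp\{-13\kappa^2n/(6W)\}$,*
$$L(\Phi\hat\theta)\le\inf_{\theta\in\Theta}\Big[L(\Phi\theta)+(1+\rho\beta)^2\frac{s\lambda^2}\beta\Big].$$
*If also (d) holds and $E(\Phi^{(2)}|X)=0$ a.s., then with at least the same probability,*
$$E(\Phi^{(2)}\hat\theta^{(2)}-T_0)^2\le\inf_{\theta\in\Theta}\Big[E(\Phi^{(2)}\theta^{(2)}-T_0)^2+(1+\rho\beta)^2\frac{s_2\lambda^2}\beta\Big].$$

**Remarks.**

(1) The parameter set of [7, Theorem A.1] is an admissible $\Theta$, with $H=\eta_{1,n}+\eta_{2,n}$. Conditions (c) and (d) are its Assumptions A.3 and A.4. With $r=\rho\beta\in[0,1]$, its two constants satisfy
$$K_n\ge\frac{130(12r+2\gamma+5)^2}{9(2\gamma+19)^2}\ge(1+r)^2,$$
$$K_n'\ge\frac{200(12r+2\gamma+5)(2\gamma+5)}{9(2\gamma+19)^2}\ge1+3r\ge(1+r)^2.$$
Here we used $(2\gamma+5)/(2\gamma+19)\ge5/19$ and $12/(2\gamma+19)\ge3/5$.

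(2) The statement of [7, Theorem A.1] used in remark (1) is recalled from memory and cross-checked, where possible, against [8]. Neither the proof below nor the comparison with [7, Theorems 4.1 and 4.2] depends on that recollection.

**Proof.** It suffices to prove each bound for a fixed $\theta^\circ\in\Theta$. The right sides are nonrandom, so a minimizing sequence and continuity of probability then give the infimum.

Put $q=U\sqrt{2y/n}$. By Lemma 3, with probability at least $1-e^{-t}$,
$$\|g_n(\theta^\circ)-g(\theta^\circ)\|_\infty\le\kappa\lambda/3,\qquad\delta\le q+q^2/6.$$
We work on this event. Since $\sqrt{1/9+q^{-2}}-1/3\le(q+q^2/3)^{-1}$, condition (b) gives $s\delta\le\kappa^2\beta/120$.

*Suppose $\theta^\circ\ne0$*, so that $s\ge1$. In (c), let one coordinate of $\tilde\theta-\theta^\circ$ in $M$ tend to infinity, with all others zero. This shows that $\beta\le s$. Hence $|\hat\sigma_j-1|\le\delta\le\kappa/6$, and (A.2) holds with $b=\kappa/2$.

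Take $u=\|h_M\|_1+\rho s\lambda\ge D(\theta^\circ)$. The first part of Lemma 2 gives
$$\|\hat\theta_{M^c}\|_1\le\|h\|_1+\rho s\lambda\le5u/\kappa,$$
so $\hat\theta\in\mathcal C(\theta^\circ)$. With $r=\rho\beta$, condition (c) at $\hat\theta$ is exactly the first inequality in (A.3). The second holds because $16s\delta\le\kappa^2\beta/4$. Thus (A.4) applies, and
$$L(\Phi\hat\theta)-L(\Phi\theta^\circ)\le2(1+r)\lambda u-\beta u^2/s\le(1+r)^2s\lambda^2/\beta.$$

Next apply (A.4) to $(\hat\theta^{(1)},\theta^{\circ(2)})$, for which $D\le u_2:=\|h_{M_2}\|_1+\rho s_2\lambda$. If $s_2=0$, the right side of (A.4) is nonpositive. Otherwise, by (d), it is at most
$$2(1+r)\lambda u_2-\beta u_2^2/s_2\le(1+r)^2s_2\lambda^2/\beta.$$
The treatment effect bound follows from (A.6).

*Suppose $\theta^\circ=0$.* Then $\|g_n(0)\|_\infty\le(1-2\kappa/3)\lambda$. If every $\hat\sigma_j>1-2\kappa/3$, convexity shows that zero is the unique minimizer in (4.1), and both bounds hold. Otherwise $E_n(1-\phi_j^2)>5\kappa/9$ for some $j$.

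For a centered variable $Z\le1$ with variance at most $v^2$, and $\zeta>0$, the one-sided Bernstein inequality [2, Section 2.7] states that
$$P(E_nZ>\zeta)\le\exp\{-n\zeta^2/(2v^2+2\zeta/3)\}.$$
Take $Z=1-\phi_j^2$, $v^2=U^2-1$ and $\zeta=5\kappa/9$. The additional exceptional probability is at most
$$J\exp\{-25\kappa^2n/(6W)\}\le\exp\{-13\kappa^2n/(6W)\}.\qquad∎$$
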